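# A Zero–One Law for Decomposed Q-Learning in Average-Reward Dynamic DCOPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *Markovian Dynamic DCOP* (MD-DCOP), the values that agents choose affect the constraints they face next. Distributed RVI Q-learning keeps one table per constraint and was stated to converge to an optimal policy. We disprove this statement and show how little of it survives when the tables are enlarged. (*i*) Fix a connected constraint graph and any decomposition of the rewards among tables. If every table sees all agents, convergent runs are optimal. Otherwise, for all $\varepsilon,p>0$, there is an instance on which almost every convergent run that plays greedily at rate at least $p$ keeps at most an $\varepsilon$ fraction of the optimal reward. (*ii*) We bound the additive loss at rest points of the update, tightly up to a constant. (*iii*) If agents optimize fixed nonnegative mixtures of rewards that include their own constraints, even the best stationary equilibrium has no positive guarantee unless all mixtures are proportional. (*iv*) Finding an approximate on-policy rest point of the original update is PPAD-hard with two constraints, although an optimal policy can then be found in polynomial time.

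## Introduction

A distributed constraint optimization problem (DCOP) asks agents to maximize a sum of local rewards. In a static DCOP, an agent can judge a change of its value by its own constraints alone, because no other reward changes. Nguyen et al. (2014) carried this locality over to MD-DCOPs, where each constraint has its own Markov state. Their Distributed RVI Q-learning algorithm trains one table on each constraint's reward and maximizes the sum of the tables exactly. Their Theorem 3 states that it converges to an optimal solution.

However, locality fails over time, even with independent transitions. An agent changes a local state, a neighbor reacts, and the reaction changes a reward that the first agent's tables never record. One might expect this omission to cost a bounded factor, or to become harmless once each table covers a large neighborhood.

We show that neither is true. Among convergent runs that play greedily at a fixed positive rate, the worst-case approximation ratio of a decomposition is 1 if it is centralized and 0 otherwise. A synchronous version whose sampling probabilities are bounded below reaches bad policies with no convergence assumption. The hard instances have at most two values per agent and only one constraint with more than one state. The tables can represent the optimal Q-function exactly, and a constant joint value earns a large reward. The agents fail because the update makes them play a centipede game against each other. We also give a tight additive bound and lower bounds for reward sharing and for computing rest points.

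## Background: MD-DCOPs

Agents are the vertices of a connected simple graph $G$, and constraints are its edges. Each constraint $g$ has a finite local state and a reward $f_g\ge0$. Its reward and next-state distribution depend only on that state and the values of its two agents. Constraints make their transitions independently. A constraint with one state is *static*.

Write $s$ for the global state, $d$ for the joint value, $F=\sum_g f_g$, and $PV(s,d)=\sum_{s'}P(s'\mid s,d)V(s')$. Like Nguyen et al., we assume that all transition probabilities are positive. There is then a *horizon* $H\ge1$ such that $P(\cdot\mid s,d)\ge\nu/H$ for one distribution $\nu$ and all $s,d$. A stationary policy $\pi$ has average reward $J(\pi)$, and $J^*$ is the optimum.

## Motivating Example

Consider sensors $a,b,c$ with constraints $e=\{a,b\}$ and $f=\{b,c\}$. Sensors $a,b$ choose bits, and $c$ has one value. The static constraint $f$ pays $d_b$.

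The state of $e$ is a target location in $\{u,0,1\}$. This constraint pays $1+\eta$ at location 0 if $d_b=0$, pays 1 at location 1 if $d_b=1$, and pays nothing otherwise. With probability $\eta\in(0,1/2)$, the location is redrawn from $(1-2\eta,\eta,\eta)$. Otherwise the target moves from $u$ to $d_a$, or stays at 0 or 1.

The team earns 2 per step at location 1 and at most $1+\eta$ at location 0. But the only table that depends on $d_a$ is the table of $e$, which prefers location 0. Proposition 1 turns this into a loss of almost one half.

## Decomposed RVI Q-Learning

### Algorithm Description

A *scheme* is a finite family of tables. Table $j$ has a scope $C_j$ of agents and weights $w_{jg}\ge0$, not all zero. It is trained on $r_j=\sum_g w_{jg}f_g$. Its entry $Q_j(s,d)$ depends on the global state and on the values in $C_j$ only.

**Definition 1** *A scheme is a* decomposition *if $\sum_jw_{jg}=1$ for every $g$, and $g\subseteq C_j$ whenever $w_{jg}>0$. It is* centralized *if every scope contains all agents.*

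Let $Q=\sum_jQ_j$. At time $t$, choose a greedy policy $\pi^t(s)\in\arg\max_dQ^t(s,d)$, breaking ties arbitrarily. Put $V_j^t(s)=Q_j^t(s,\pi^t(s))$ and $V^t=\sum_jV_j^t$. After a transition $(s,d,s')$, the *online* algorithm updates every table by

$$Q_j^{t+1}(s,d)=Q_j^t(s,d)+\gamma_t\big[r_j(s,d)+V_j^t(s')-Q_j^t(s,d)-\rho_j^t\big].\tag{1}$$

Here $\rho_j^t$ is a fixed reference entry of $Q_j^t$. The step sizes $\gamma_t\in(0,1]$ satisfy $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Initial tables are arbitrary. Distributed RVI Q-learning uses the *edge decomposition*, with one table per constraint and that constraint as its scope.

**Definition 2** *An online run* converges to $\pi$ *if the tables converge, $\pi^t=\pi$ for all large $t$, and every entry receives infinite total step size. Its* exploitation rate *is*

$$\min_s\ \limsup_{T\to\infty}\frac{\sum_{t\le T}\gamma_t\mathbf 1[s_t=s,\ d_t=\pi^t(s)]}{\sum_{t\le T}\gamma_t\mathbf 1[s_t=s]}.$$

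Infinite total step size is the usual coverage requirement of Q-learning. Any exploration strategy that always plays greedily with conditional probability at least $p$ has rate at least $p$ almost surely. This includes $\epsilon$-greedy, Boltzmann and uniform exploration, for suitable $p$. Strategies may otherwise be adaptive and may know the model.

A *belief* $\mu_j(\cdot\mid s,d)$ for an entry is a distribution over the joint values that agree with $d$ on $C_j$. The entry's *target* is

$$T_j(s,d)=\mathbb E_{\tilde d\sim\mu_j(\cdot\mid s,d)}\big[r_j(s,\tilde d)+PV_j(s,\tilde d)\big].$$

The *synchronous* algorithm applies (1) to every entry at every step. It draws the joint value from an adaptively chosen belief $\mu_j^t$ and simulates a transition. It is *$p$-mixed* if each belief gives probability at least $p$ to every joint value consistent with its entry.

### Theoretical Properties

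A *rest point* consists of tables, a greedy policy $\pi$, constants $\rho_j$ and beliefs such that

$$Q_j+\rho_j=T_j\qquad\text{for all }j.\tag{2}$$

It is *on-policy* if the beliefs place all agents outside $C_j$ at $\pi(s)$.

**Lemma 1** *Almost surely, the limit of a convergent online run is a rest point. If its exploitation rate is at least $p$, we can take $\mu_j(\pi(s)\mid s,\pi(s))\ge p$ for all $j,s$. If agents explore independently with probabilities $\epsilon_t\to0$, the rest point is on-policy.*

**Proof:** Fix an entry, and let $I_t$ indicate that it is updated at time $t$. Replace $V_j^t(s_{t+1})$ in (1) by its conditional mean. The resulting errors in the increments are martingale differences bounded by $2\gamma_t\|Q_j^t\|_\infty$. Their sum converges almost surely on the event that the tables stay bounded. Hence, on a convergent run,

$$\sum_t\gamma_tI_t\big[r_j(s,d_t)+PV_j^t(s,d_t)-Q_j^t(s,d)-\rho_j^t\big]$$

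converges. Divide its partial sums by those of $\sum_t\gamma_tI_t=\infty$. Pass to a subsequence along which the weighted frequencies of $d_t$ converge. Their limit is a belief satisfying (2).

For a greedy entry, start from a subsequence that attains the upper limit in Definition 2. The entry is updated only at visits to $s$, so $\pi(s)$ has frequency at least $p$.

Under independent exploration, the probability that an agent outside $C_j$ deviates, given the values in $C_j$, tends to zero. The same martingale argument shows that such deviations have weighted frequency zero. ■

**Proposition 1** *In the motivating example, under any exploration strategy, almost every convergent run of Distributed RVI Q-learning ends with $J(\pi)\le1+2\eta$, whereas $J^*\ge2-4\eta$.*

**Proof:** Consider a rest point. At locations 0 and 1, transitions do not depend on values, so $Q(s,\cdot)$ equals $F(s,\cdot)$ plus a constant. Thus $b$ plays $s$, and (2) gives $V_e(0)-V_e(1)=1$. Only $Q_e$ depends on $d_a$, so $a$ plays 0 at $u$. Under any deterministic policy, the location that $a$ rejects has stationary probability $\eta$, and the one it selects has probability at least $1-2\eta$. Both bounds follow. ■

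This already contradicts Theorem 3 of Nguyen et al. Their argument treats each table's update as non-expansive in that table, but the maximizer in the update depends on all tables.

To analyze both algorithms together, say that a sequence $(Q^t,\pi^t,\mu^t)$ *tracks its targets* if

$$\limsup_tL(Q^t)\le\limsup_tL(T^t)$$

for every linear combination $L$ of entries whose coefficients sum to zero within each table. Using $-L$ as well, $L(Q^t)$ then has the same limit as $L(T^t)$ whenever the latter converges. A rest point, viewed as a constant sequence, tracks its targets.

**Lemma 2** *The synchronous algorithm almost surely tracks its targets.*

**Proof:** Let $X_t\in\mathbb R^n$ list all differences between two entries of the same table, and let $Y_t$ list the corresponding differences of targets. The offsets cancel, so

$$X_{t+1}=(1-\gamma_t)X_t+\gamma_t(Y_t+\xi_t).$$

Here $\xi_t$ has conditional mean zero and $\|\xi_t\|_\infty=O(1+\|X_t\|_\infty)$. Also, $\|Y_t\|_\infty\le R+(1-1/H)\|X_t\|_\infty$ for a constant $R$.

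Choose $q\ge2$ with $\zeta=n^{1/q}(1-1/H)<1$. Then $\|Y_t\|_q\le\zeta\|X_t\|_q+(1-\zeta)B$ for a constant $B$. For fixed $z$ and mean-zero $\xi$, smoothness of $\ell_q$ gives $\mathbb E\|z+\xi\|_q^2\le\|z\|_q^2+(q-1)\mathbb E\|\xi\|_q^2$. With convexity of the square, this shows that $m_t=\mathbb E\|X_t\|_q^2$ satisfies

$$m_{t+1}\le\max(m_t,B^2)+O(\gamma_t^2)(1+m_t).$$

So $m_t$ is bounded, and $\sum\gamma_t\xi_t$ converges almost surely. Let $\tau_t\to0$ be its tail from index $t$. Then $Z_t=X_t+\tau_t$ obeys $Z_{t+1}=(1-\gamma_t)Z_t+\gamma_t(Y_t+\tau_t)$. Since $\sum\gamma_t=\infty$, the upper limit of any linear function of $Z_t$ is at most that of the same function of $Y_t$. ■

## The Zero–One Law

### Instance Description

Fix a path $v_0,\dots,v_k$ with $k\ge1$, and a further constraint $f$ containing $v_k$. Write $a=v_0$, $b=v_1$ and $e=\{a,b\}$. Agent $v_i$ chooses a bit $d_i$. All other agents have one value. Only $e$ has more than one state, and constraints other than $f$ and the path edges pay zero. The parameters are an odd integer $K$, numbers $x,y>0$, and $M\ge2$.

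**States:** There are *active* states $u_1,\dots,u_K$ and *lane* states $(\ell,i)$, for $\ell\in\{0,1\}$ and $1\le i\le2K$. Call $i$ the *layer*. One of $a,b$ owns lane 0, and the other owns lane 1. The *mover* at $u_i$ is $a$ for odd $i$ and $b$ for even $i$.

**Transitions:** With probability $1/(20K)$, the state jumps to a uniformly random state. With the remaining probability $\beta$, it moves as follows.

- At $u_i$, the mover either *stops* (plays 0), which leads to its own lane at layer $i+1$, or *goes* (plays 1), which leads to $u_{i+1}$. Here $u_{K+1}$ means $b$'s lane at layer $K+1$.
- State $(\ell,i)$ leads to $(\ell,i+1)$, except that $(\ell,2K)$ leads to $u_1$.

**Rewards:** Let $\kappa_i=M^{k+1-i}y$. Let $z(s)=1$ on lane 1 above layer $K$, and $z(s)=0$ elsewhere.

- Constraint $e$ pays $\kappa_1\mathbf 1[d_0=0]+\kappa_1\mathbf 1[d_1=z(s)]$. It also pays $x$ on lane 0 above layer $K$, and a *bonus* of 1 whenever a mover goes.
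- For $2\le i\le k$, constraint $\{v_{i-1},v_i\}$ pays $\kappa_i\mathbf 1[d_i=d_{i-1}]$.
- Constraint $f$ pays $y\,d_k$.

We use three facts about this instance.

**(F1)** Without the bonus, $F(s,\cdot)$ has the unique maximizer $\pi^\circ(s)=(0,z(s),\dots,z(s))$. Any other joint value loses some $\kappa_i\ge2y$ and gains at most $y$.

**(F2)** Call a policy *timid* if the mover stops at every active state. A timid policy never earns the bonus, so its average reward is at most $2\kappa_1+\sum_{i=2}^k\kappa_i+x+y$.

**(F3)** The constant joint value $(1,\dots,1)$ has average reward at least $0.4$. Indeed, a window of $2K$ steps earns $K$ bonuses if no jump occurs in it or in the preceding $2K$ steps. This event has probability at least $0.8$.

Finally, put $c_i=\sum_{l=\max(i,K+1)}^{2K}\beta^{l-i}$. For $i\le K$ we have $c_i=\beta c_{i+1}\ge0.9K$.

### Theoretical Properties

Fix a decomposition that is not centralized, and fix $p\in(0,1]$. Some table has positive weight on a constraint $f$ and omits an agent $a$. Among all such pairs, choose one that minimizes the distance $k\ge1$ from $a$ to $f$. Use a shortest path from $a$ to $f$ in the construction. By minimality:

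- every table with weight on a path edge contains $v_0,\dots,v_k$;
- every table with weight on $f$ contains $v_1,\dots,v_k$.

Give lane 0 to $a$ and lane 1 to $b$, and set

$$\lambda=\sum_{j:\,a\notin C_j}w_{jf}>0,\qquad y=\frac4{p\lambda K},\qquad x=(1-\lambda)y+\frac2K,\qquad M=2.$$

Call table $j$ *idle* if $r_j\equiv0$ on this instance. Let $\mathcal A$ be the non-idle tables that contain $a$, and $\mathcal B$ the other non-idle tables. Above layer $K$, under $\pi^\circ$, lane 1 pays table $j$ an amount $\Delta_j=w_{jf}y-w_{je}x$ more per step than lane 0. We have

$$\sum_{j\in\mathcal A}\Delta_j=-\frac2K,\qquad\sum_{j\in\mathcal B}\Delta_j=\frac4{pK},\qquad\Delta_j\ge0\ \text{ for }j\in\mathcal B.\tag{3}$$

**Lemma 3** *Let a sequence track its targets on this instance. Suppose that whenever $d=\pi^t(s)$ infinitely often, $\mu_j^t(d\mid s,d)\ge p$ for all $j$ and all large $t$. Then $\pi^t$ is timid for all large $t$.*

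**Proof:** We omit the index $t$, and all limits are as $t\to\infty$. Jumps add the same term to every target of a table, so they cancel in all comparisons.

**Step 1: Idle tables.** All entries of an idle table at layer $2K$ have the same target. By downward induction on layers, any two of its entries in one layer differ by $o(1)$. These tables therefore contribute $o(1)$ below.

**Step 2: Lanes.** In a lane, transitions do not depend on values. Hence $Q(s,d)-Q(s,d')\to F(s,d)-F(s,d')$, and by (F1) the greedy value is eventually $\pi^\circ(s)$. Downward induction from layer $2K$ now gives

$$V_j(1,i)-V_j(0,i)\to c_i\Delta_j.\tag{4}$$

We treat the active states by downward induction over odd $i$, with the hypothesis

$$V_j(u_{i+1})-V_j(1,i+1)\to0\quad\text{for all }j.\tag{5}$$

It holds for $i=K$ by the definition of $u_{K+1}$.

**Step 3: Agent $a$ stops at $u_i$.** Let $m_j(d)$ be the probability that $a$ goes under $\mu_j(\cdot\mid u_i,d)$. It equals $d_0$ for $j\in\mathcal A$. By (4) and (5),

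$$T_j(u_i,d)-T_j((0,i),\mathbf 0)=r_j(u_i,d)-r_j(u_i,\mathbf 0)+m_j(d)\,c_i\Delta_j+o(1).\tag{6}$$

Changing $d_0$ from 0 to 1 leaves the entries in $\mathcal B$ unchanged. By (3) and (6), it changes $Q(u_i,d)$ by an amount tending to $1-\kappa_1-2c_i/K<0$. So $a$ eventually stops.

Now let $d$ be greedy at $u_i$ infinitely often. Then $d_0=0$, so $F(u_i,d)\le F(u_i,\mathbf 0)$. Moreover, eventually $m_j(d)\le1-p$ for $j\in\mathcal B$. Summing (6) over the tables gives

$$\limsup\,[V(u_i)-V(0,i)]\le(1-p)\frac{4c_i}{pK}.$$

By (3) and (4), $V(1,i)-V(0,i)\to(4/p-2)c_i/K$. Subtracting,

$$\limsup\,[V(u_i)-V(1,i)]\le-\frac{2c_i}K.\tag{7}$$

**Step 4: Agent $b$ stops at $u_{i-1}$, for $i\ge3$.** Every non-idle table contains $b$. Therefore

$$\sum_j\big[T_j(u_{i-1},d)-T_j(u_{i-1},\mathbf 0)\big]=F(u_{i-1},d)-F(u_{i-1},\mathbf 0)+d_1\beta\,[V(u_i)-V(1,i)]+o(1).$$

If $d_1=1$, then (F1) and (7) bound the upper limit by $1-2c_{i-1}/K\le-0.8$. If $d_1=0$ and $d\ne\mathbf 0$, the limit is negative by (F1). So the greedy value is eventually $\mathbf 0$.

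In every non-idle table, the entries $(u_{i-1},\mathbf 0)$ and $((1,i-1),\mathbf 0)$ have the same target. This proves (5) for $i-2$. ■

**Theorem 1** *Fix a connected graph $G$ and a decomposition.*

*(a) If the decomposition is centralized, almost every convergent online run ends at an optimal policy.*

*(b) Otherwise, for every $p\in(0,1]$ there is a constant $C$ such that the following holds. For every odd $K$, some MD-DCOP on $G$ has $5K$ global states, at most two values per agent and $J^*\ge0.4$, and on it, almost surely:*

- *every convergent online run with exploitation rate at least $p$ ends with $J(\pi)\le C/K$;*
- *the $p$-mixed synchronous algorithm has $J(\pi^t)\le C/K$ for all large $t$.*

*For the edge decomposition on a graph with at least two constraints, $C=22/p$ suffices.*

**Proof:** For (a), summing (2) over the tables gives the average-reward optimality equation. For (b), Lemmas 1 and 2 supply the hypotheses of Lemma 3. Since $x,y=O(1/K)$, the claims follow from (F2) and (F3). For the edge decomposition, $k=\lambda=1$, and $2\kappa_1+x+y\le22/(pK)$. ■

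An additive guarantee does survive. Let $\Theta$ be the sum of the ranges $\max r_j-\min r_j$ over the tables that omit an agent with more than one value.

**Theorem 2** *Every rest point of a decomposition satisfies $J^*-J(\pi)\le2H\Theta$. For every non-centralized decomposition, there are instances with arbitrarily large $H$ and rest points with $J^*-J(\pi)\ge H\Theta/240>0$.*

**Proof:** Write $\operatorname{sp}$ for maximum minus minimum. Equation (2) at the greedy entries gives $\operatorname{sp}V_j\le\operatorname{sp}r_j+(1-1/H)\operatorname{sp}V_j$. Thus $\operatorname{sp}V_j\le H\operatorname{sp}r_j$. The difference $T_j-r_j-PV_j$ is at most $\operatorname{sp}V_j$ in absolute value, and it vanishes for tables not counted in $\Theta$. With $\rho=\sum_j\rho_j$, we obtain

$$|Q+\rho-F-PV|\le H\Theta.$$

Average this under the stationary distribution of an optimal policy, using $Q\le V$. This gives $J^*\le\rho+H\Theta$. Averaging under that of $\pi$ gives $J(\pi)\ge\rho-H\Theta$.

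For tightness, take the instance with $p=1$. It has $H=20K$ and $\Theta=\lambda y=4/K$. Let $\rho_j$ and $V_j$ be the gain and bias of $\pi^\circ$ for $r_j$, and define $Q_j$ by (2) with on-policy beliefs. Each $u_i$ then has the same values as its mover's lane. By (3), a deviation from $\pi^\circ$ changes $Q$ by the change in $F$, minus $2c_i/K$ if the mover goes at $u_i$. So $\pi^\circ$ is greedy, and this is a rest point. For large $K$, its loss is at least $1/3=H\Theta/240$. ■

## Reward Sharing

A natural repair is to train tables on rewards from outside their scopes. For an arbitrary scheme, define

$$W_{vg}=\sum_{j:\,v\in C_j}w_{jg},\qquad U_v=\sum_gW_{vg}f_g.$$

An *equilibrium* is a profile of stationary, independently randomized policies from which no agent $v$ can deviate to raise its average of $U_v$. Let $h_v$ be the bias of the profile for $U_v$. Because transitions are positive, the profile is an equilibrium exactly when every value that $v$ uses maximizes the expectation of $U_v+Ph_v$ at that state. This is the policy improvement criterion (Puterman 2005).

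Every on-policy rest point is an equilibrium. Indeed, (2) makes $\sum_{j:v\in C_j}V_j$ a bias for $U_v$, and a unilateral deviation by $v$ changes $Q$ exactly as it changes $U_v+Ph_v$.

**Theorem 3** *Let $W\ge0$ satisfy $W_{vg}>0$ whenever $v\in g$.*

*(a) If all rows of $W$ are proportional to one vector $\omega$, every MD-DCOP on $G$ has an equilibrium with $J\ge(\min\omega/\max\omega)J^*$.*

*(b) Otherwise there is a constant $C$ such that, for every odd $K$, some MD-DCOP on $G$ with $5K$ global states has $J^*\ge0.4$ and $J\le C/K$ at every equilibrium.*

**Proof:** For (a), take a deterministic optimal policy for $\sum_g\omega_gf_g$. We prove (b) in three steps.

**Step 1: Parameters.** Since $G$ is connected, some edge $e=\{a,b\}$ joins agents whose rows are not proportional. So for some constraint $f$, the ratios $W_{af}/W_{ae}$ and $W_{bf}/W_{be}$ differ. Call them $\alpha_-<\alpha_+$. Take a shortest path from $\{a,b\}$ to $f$, naming the agents so that it starts at $b$. Give lane 1 to the agent with ratio $\alpha_+$, and set

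$$y=\frac4{(\alpha_+-\alpha_-)K},\qquad x=\frac{\alpha_-+\alpha_+}2\,y.$$

Choose $M\ge2$ larger than every ratio $W_{vg'}/W_{vg}$ with $v\in g\cap g'$.

**Step 2: Lanes.** Fix an equilibrium. In a lane, values do not affect transitions, so $a$ plays 0. For $i\ge1$, the value of $v_i$ enters two reward terms, of sizes $\kappa_i$ and $\kappa_i/M$. By the choice of $M$, it strictly prefers to collect the first. Hence the agents play $\pi^\circ$. It follows that, for each $v\in\{a,b\}$, the bias $h_v$ at layer $i$ is larger in $v$'s own lane by $2c_iW_{ve}/K$.

**Step 3: Active states.** Suppose that $u_{i+1}$ has the same biases as the lane of the agent who does not move at $u_i$. This holds for $i=K$. Whatever the others play, going gains the mover $v$ at most $W_{ve}$ immediately. It loses $2c_iW_{ve}/K\ge1.8\,W_{ve}$ in continuation value, so $v$ stops.

The other agents do not affect the transition, and they play 0 as in Step 2. Thus $u_i$ has the same biases as its mover's lane, which continues the induction. The equilibrium is therefore $\pi^\circ$, and (F2) and (F3) apply. ■

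By Lemma 1, part (b) applies to convergent runs of any scheme with such a matrix $W$, under vanishing independent exploration. On any graph with at least two constraints, it includes spatial discounting, $W_{vg}=\alpha^{\operatorname{dist}(v,g)}$, for every $0<\alpha<1$.

## Complexity of Rest Points

One could give up optimality and ask only for a rest point. We allow a randomized policy $\sigma$, set $V_j(s)=\mathbb E_{d\sim\sigma(s)}Q_j(s,d)$, and let beliefs draw the unseen values from their marginal under $\sigma(s)$. An *on-policy $\delta$-rest point* satisfies (2) within $\delta$ and uses only joint values that maximize $Q(s,\cdot)$ within $\delta$. Such points exist by Kakutani's theorem, since the normalized solution of (2) is continuous in $\sigma$.

**Theorem 4 (Daskalakis, Golowich, and Zhang 2023, Theorem 3.1)** *There is a constant $\varepsilon_0>0$ for which the following problem is PPAD-hard. Given a two-player turn-based stochastic game with discount factor $1/2$ and rewards in $[-1,1]$, find stationary policies from which neither player can gain more than $\varepsilon_0$ at any starting state.*

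**Theorem 5** *For some constant $\delta>0$, finding an on-policy $\delta$-rest point of the edge decomposition is PPAD-hard. This holds with two constraints, one of them static, bounded rewards, and $H=4$.*

The joint MDP of such an instance has polynomial size, so linear programming finds an optimal policy in polynomial time.

**Proof: Step 1: Construction.** Take a game with players $a,b$, state set $X$ and transitions $\Gamma(s'\mid s,m)$, where $m$ is the controller's move. Shift its rewards $R_a,R_b$ into $[0,2]$.

Use constraints $e=\{a,b\}$ and $f=\{b,c\}$, where $c$ has one value. Agent $a$ chooses a move. Agent $b$ chooses a move and a bit $\chi$. The static constraint $f$ pays $8\chi$. The states of $e$ are $X\cup(X\times\{0,1\})$.

- At $s\in X$, constraint $e$ pays $R_a(s,m)+9\cdot\mathbf 1[\chi=0]$. With probability $3/4$ it moves to $(s',z)$, where $s'\sim\Gamma(\cdot\mid s,m)$ and the bit $z$ has mean $(R_b(s,m)-R_a(s,m)+2)/6$.
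- At $(s,z)$, it pays $9\cdot\mathbf 1[\chi=z]$ and moves to $s$ with probability $2/3$.

With the remaining probability, the next state is uniform.

**Step 2: The bit is forced.** The bit $\chi$ affects neither transitions nor beliefs about $a$. The bit that $e$ rewards is better for $F$ by at least 1, and hence for $Q$ by at least $1-4\delta$. For $\delta<1/5$, the policy $\sigma$ uses only that bit.

Write $\approx$ for equality up to $O(\delta)$ and an additive constant independent of $s,m,z$. Then

$$V_e(s,z)\approx\tfrac23V_e(s),\qquad V_f(s,z)\approx8z+\tfrac23V_f(s).$$

**Step 3: Recovering the game.** On $X$, put $h_a=V_e$, $h_b=V_e+V_f$, and

$$q_v(s,m)=R_v(s,m)+\tfrac12\sum_{s'}\Gamma(s'\mid s,m)h_v(s').$$

For joint values with $\chi=0$, substitution in (2) gives $Q_e\approx q_a$. It also gives $Q_f\approx q_b-q_a$, where the right side is averaged over $m\sim\sigma(s)$ when $a$ controls $s$. Hence $h_v(s)\approx\mathbb E_{m\sim\sigma(s)}q_v(s,m)$ for both players.

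Changing $a$'s move changes only $Q_e$, while changing $b$'s move changes $Q_e+Q_f$. So every move that the controller $v$ uses maximizes $q_v(s,\cdot)$ within $O(\delta)$.

Shift each $h_v$ to remove the additive constant. It is then an $O(\delta)$-approximate fixed point of both $v$'s evaluation operator and $v$'s best-response operator. Both are $1/2$-contractions, so their fixed points differ by $O(\delta)$. For a small constant $\delta$, the moves of $\sigma$ solve the problem in Theorem 4. ■

## Related Work

**Related Learning Rules:** RVI Q-learning is due to Abounadi, Bertsekas, and Borkar (2001). The discounted counterpart of the edge decomposition is the edge-based update of Kok and Vlassis (2006). The closest earlier analysis is by Russell and Zimdars (2003). They show that components that all see the full action can learn an optimal policy, so Theorem 1(a) is essentially their observation. Their counterexamples let each component back up its own maximum. Ours use the correct team maximizer and need only one agent to be missing from one table.

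Coordinated reinforcement learning (Guestrin, Lagoudakis, and Parr 2002) instead shares one global temporal-difference error, and our lower bounds do not cover it. For linear factorizations trained in that way, Wang et al. (2021) prove off-policy divergence caused by limited expressiveness. They also show that nearly on-policy data admit a fixed point expressing the optimal policy. For update (1), Lemma 3 shows that neither full expressiveness nor on-policy data ensures even one good rest point.

**Related Locality Results:** Sharing rewards among neighbors goes back at least to Schneider et al. (1999), and Chu, Chinchali, and Katti (2020) use spatial discounting. Qu et al. (2020) prove that truncation errors decay exponentially with the radius, for local policies and weak interactions. Theorem 1 concerns policies of the global state, where no fixed radius gives a positive ratio on all graphs. Rashwan et al. (2026) note that their diffusion critic does not guarantee optimality. Its weights vary with time, so it lies outside Theorem 3.

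**Related Game Models:** The unraveling mechanism is Rosenthal's (1981) centipede game. Our contribution is to realize it inside every non-centralized decomposition, with independent transitions and adaptive exploration. A static DCOP with local utilities is a potential game, so its optimum is an equilibrium (Chapman et al. 2011). Leonardos et al. (2022) show that a potential at each state need not give a potential for the Markov game. Theorem 3 shows that the loss can be total, and identifies the linear sharing rules that avoid it.

## Conclusions

For convergent runs with a fixed positive exploitation rate, decomposed RVI Q-learning has a positive worst-case ratio only when every table sees all agents. The additive bound $O(H\Theta)$ at rest points is tight. Reward sharing restores a guarantee for the best equilibrium only when it aligns all agents completely, and approximate on-policy rest points are PPAD-hard to find.

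Our online results rule out convergence to a good policy. They do not assert that the online iterates converge, which can fail for related average-reward methods even with one agent (Antrobius and Zhang 2026). For unrestricted exploration, we prove only the factor of one half in Proposition 1. Variants whose tables use local states, such as Distributed R-learning, are not analyzed here.
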